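# Preserving Conditional Independence under Discretization Can Require a Tower of Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram estimators of conditional mutual information (CMI) replace each variable by finitely many bins, which can create spurious dependences. We ask how many bins suffice, uniformly over the distributions of a graphical model, to refine a given coarse discretization so that every conditional independence of the graph holds up to CMI $\varepsilon$. Bins may be arbitrary measurable sets chosen with knowledge of the distribution. For a connected undirected graph, a finite number suffices for every $\varepsilon$ exactly when the graph is a block graph. For small fixed $\varepsilon$, this number is a tower of twos whose height is half the diameter, up to an additive iterated logarithm. The lower bound holds for a single reversible Markov chain. For densities bounded away from zero and infinity, we characterize both the undirected and the directed acyclic graphs for which a finite number suffices. For each such graph $2^{O(1/\varepsilon)}$ bins are enough, which is optimal for a chain of seven variables.

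## 1 Introduction

Structure learning and causal discovery read a graph off the conditional independences of a distribution. When the data mix discrete and continuous values, a common first step is to discretize every variable [2, 3]. Marx, Yang and van Leeuwen [1] estimate CMI for discrete-continuous mixtures in this way. They learn a joint adaptive histogram, and justify it by a limit in which the distribution is fixed and the bins shrink.

With finitely many bins, however, independence is usually lost. If $X\to Z\to Y$ is a Markov chain, the variation of $Z$ inside a bin still links $X$ to $Y$. Existing bounds on this error typically assume smoothness [6, 7], which is hard to justify for mixed data. For three variables it is also unnecessary. Once $X$ is discretized, one can group the values of $Z$ by the conditional distribution that they induce on the bins of $X$, as in propensity score subclassification [5]. The number of groups does not depend on the distribution.

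In a larger graph the requirements interact. Refining one variable repairs the statements that condition on it, but it can expose new violations of the others. We determine when this process can be completed with a number of bins that does not depend on the distribution, and how large that number is. For connected undirected graphs and small $\varepsilon$, the answer is as follows.

| Graph | All distributions | Density bounded above and below |
|---|---|---|
| Block graph, e.g., a tree | tower of height about diameter$/2$ | $2^{O(1/\varepsilon)}$ |
| Other diamond-free graph | no bound | $2^{O(1/\varepsilon)}$ |
| Graph with an induced diamond | no bound | no bound |

We formalize the problem in Sec. 2. In Sec. 3 we give our main result, the tower lower bound for Markov chains, and derive the column for all distributions. In Sec. 4 we treat bounded densities, for directed as well as undirected graphs, and show that the exponent $1/\varepsilon$ cannot be improved in general. Related work is discussed in Sec. 5.

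## 2 Discretizing Mixed Random Vectors

Let $W=(W_v)_{v\in V}$ be finitely many real random variables. Each may be discrete, continuous or a mixture. Logarithms are to base $2$. We write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$, and $\log^*x$ for the least $i$ with $\operatorname{tow}(i)\ge x$.

### 2.1 The Defect of a Discretization

A *discretization with $K$ bins* is a family $q=(q_v)$ of measurable maps, each taking at most $K$ values. We put $Q_v=q_v(W_v)$. It *refines* a discretization $r$ if each $r_v$ is a function of $q_v$.

Let $G$ be an undirected graph or a directed acyclic graph (DAG) on $V$. We call $W$ *Markov* if $W_A$ and $W_B$ are independent given $W_C$ whenever $C$ separates $A$ from $B$. For a DAG, separation means d-separation. The *defect* of $q$ is the largest value of $I(Q_A;Q_B\mid Q_C)$ over these triples.

We use two standard facts. A law that factorizes over the cliques of an undirected graph, or according to a DAG, is Markov [19]. Moreover, if $P_Q$ is the law of $Q$, then

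$$I(Q_A;Q_B\mid Q_C)\le \mathrm{KL}(P_Q\,\|\,\tilde P)\tag{2.1}$$

for every law $\tilde P$ under which this conditional independence holds.

### 2.2 The Number of Bins

A single bin per variable has defect zero and retains nothing. We therefore prescribe a coarse discretization $r$ that has to be retained. It could record the values of a categorical variable, the atoms of a mixture, or a split at the median.

**Definition 2.1.** $N_G(k,\varepsilon)$ is the least $K$ such that, for every Markov $W$, every discretization with $k$ bins has a refinement with $K$ bins and defect at most $\varepsilon$. If there is no such $K$, it is $\infty$. For $\lambda>1$, we define $N_G^\lambda(k,\varepsilon)$ in the same way, but only over laws that have a density with values in $[1/\lambda,\lambda]$ with respect to some product of probability measures.

Since bins are arbitrary sets, our lower bounds apply to all grid histograms that refine $r$, however they are learned. The upper bounds need this freedom. If $X$ and $Y$ both equal a late binary digit of a uniform $Z$, no bounded number of intervals makes them nearly independent.

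**Lemma 2.2.** *If $H$ is an induced subgraph of an undirected graph $G$, then $N_G\ge N_H$ and $N^\lambda_G\ge N^\lambda_H$.*

All proofs are given in the Supplementary Material.

## 3 Arbitrary Distributions

### 3.1 Markov Chains

**Theorem 3.1.** *There are a constant $\varepsilon_0\in(0,1)$ and a stationary reversible Markov chain $(W_j)$ on $[0,1]$, with uniform marginals and a strictly positive transition density, that have the following property. Let $m\ge4$. If a discretization of $(W_1,\dots,W_m)$ refines the median splits and satisfies*

$$I(Q_{j-1};Q_{j+1}\mid Q_j)\le\varepsilon_0\qquad(1<j<m),$$

*then some variable has at least $\operatorname{tow}(\lfloor m/2\rfloor)$ bins.*

*The same holds with any $\varepsilon>0$ in place of $\varepsilon_0$, for a chain depending on $\varepsilon$, if the median split is replaced by a suitable number $k(\varepsilon)$ of equal-width bins.*

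The constant $\varepsilon_0$ that we obtain is extremely small, and $k(\varepsilon)$ is extremely large. Neither depends on $m$.

#### 3.1.1 The Construction

We cut the binary expansion of a state into its first digit $R$ and consecutive *tables* $S_1,S_2,\dots$, where $S_t\in\Omega_t=\{0,1\}^{2^t}$. Thus $R$ is the median split. The following maps connect consecutive tables. Put $M=200$.

**Lemma 3.2.** *For all large $t$, with $n=|\Omega_{t-1}|$, there are $n$-to-one maps $c_{t,1},\dots,c_{t,M}:\Omega_t\to\Omega_{t-1}$ with two properties. Say that $s\in\Omega_t$ hits a set $A$ if $c_{t,\gamma}(s)\in A$ for at least eight indices $\gamma$.*

1. *If $|A|\ge n/2$, then at least a fraction $19/20$ of all $s$ hit $A$.*
2. *If $|A|\le\sqrt n$, then at most $|A|$ strings hit $A$.*

Next, let $\tau=\tau(t)=\lceil8\log t\rceil$ and $b=2^{\tau-1}\ge t^8/2$. We read an element of $\Omega_\tau$ as a pair of elements of the field of order $2^b$. For large $t$, we read $h\in\Omega_{t-1}$ as the coefficient list of a polynomial over this field. A *fingerprint* of $h$ is the pair $(x,h(x))\in\Omega_\tau$ with $x$ uniform. If $h$ is uniform, so is its fingerprint. Two distinct polynomials agree at $x$ with probability at most $2^{t-b}$.

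Given $\varepsilon$, fix $t_0\ge128$ so large that Lemma 3.2 and the inequalities

$$\tau<t,\quad t^6\le2^{t-2},\quad \tau^6+1\le \tfrac{t^5}{2},\quad t^6+t+2\le \tfrac{t^8}{2},\quad \tfrac{1024M^2(\varepsilon+1)}{t}\le\tfrac1{20}\tag{3.1}$$

hold for all $t\ge t_0$. Let $n_0$ be the number of values of $(S_1,\dots,S_{t_0})$, and let $z$ map these values bijectively to $\{(i-\frac12)/n_0:1\le i\le n_0\}$.

We define three kinds of *moves* from a state to the next, whose digits we mark with primes. All unspecified digits are fresh fair bits.

- **Copy$(t,\gamma)$**, for $t>t_0$ and $\gamma\le M$: set $S'_{t-1}=c_{t,\gamma}(S_t)$.
- **Print$(t,\gamma)$**, for $t>t_0$ and $\gamma\le M$: let $S'_{\tau(t)}$ be a fingerprint of $c_{t,\gamma}(S_t)$.
- **Bit**: let $R'=1$ with probability $z(S_1,\dots,S_{t_0})$.

Each move preserves the uniform law and has a density, so it has a time reversal. One step of the chain performs a random move. Each Copy or Print move with index $t$, and each of their reversals, has probability $p_t=1/(8Mt^2)$. These probabilities sum to at most $1/2$. Bit and its reversal share the rest equally, so each has probability $\pi\ge1/4$.

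The transition density is symmetric, and Bit makes it strictly positive. Given $W_j$, the two neighbours of $W_j$ are therefore produced by independent random moves.

#### 3.1.2 Forcing Information into the Bins

We say that vertex $j$ *knows table $t$* if $Q_j$ determines a list of at most $2^{t^6}$ strings that contains the table $S_t$ of $W_j$ with probability at least $9/10$.

**Lemma 3.3.** *Let $t>t_0$ and $I(Q_{j-1};Q_{j+1}\mid Q_j)\le\varepsilon$. If one neighbour of $j$ knows table $\tau(t)$ and the other knows table $t-1$, then $j$ knows table $t$.*

Informally, a string on one side of $j$ and its fingerprint on the other side are strongly dependent, unless $Q_j$ nearly determines the string. Vertex $j$ cannot see which of its $M$ strings was sent, so it must keep a table twice as long. Two adjacent vertices then force each other through one doubling after another, for as long as their outer neighbours can hold the fingerprints. Fingerprints of length $b$ support about $b^{1/8}$ doublings. Hence each step towards the middle of the chain costs one exponential.

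For fixed $m$, the proof uses only finitely many moves. Giving the probability of the others to Bit and its reversal yields an example whose joint density is itself a strictly positive histogram. Infinite mutual information is thus not the cause of the lower bound.

### 3.2 General Undirected Graphs

A *diamond* is the complete graph on four vertices with one edge removed. A *block graph* is a graph whose blocks, i.e., biconnected components, are cliques. Equivalently, it has no induced diamond and no induced cycle of length at least four [20]. Trees are block graphs.

**Theorem 3.4.** *Let $G$ be a connected undirected graph of diameter $D\ge1$, and let $k\ge2$.*

1. *If $G$ is not a block graph, then $N_G(k,\varepsilon)=\infty$ for all $\varepsilon<1$.*
2. *If $G$ is a block graph and $0<\varepsilon\le1$, then*
$$\log^*N_G(k,\varepsilon)\le\lceil D/2\rceil+\log^*(k|V|/\varepsilon)+3 .$$
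3. *If $G$ is a block graph, $D\ge3$ and $0<\varepsilon\le\varepsilon_0$, then $\log^*N_G(k,\varepsilon)\ge\lceil D/2\rceil$.*

In particular, fix $k\ge2$ and $\varepsilon\le\varepsilon_0$. The longest chain for which $K$ bins always suffice has $(2+o(1))\log^*K$ variables.

## 4 Bounded Densities

The chain above has very large density ratios. Bounding them removes the tower, but a graphical obstruction remains.

### 4.1 Which Graphs Can Be Discretized

In a DAG, the *family* $F_v$ consists of $v$ and its parents. We say that $G$ has *simple overlaps* if it is an undirected graph with no induced diamond, or a DAG in which any two families with at least two common vertices are nested. Undirected cycles and polytrees have simple overlaps. A DAG in which two non-adjacent vertices share two parents does not.

**Theorem 4.1.** *Let $G$ be an undirected graph or a DAG, let $\lambda>1$, and let $k\ge2$.*

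1. *If $G$ has simple overlaps, then $N^\lambda_G(k,\varepsilon)\le k\,2^{C/\varepsilon}$ for all $\varepsilon>0$, where $C$ depends only on $G$ and $\lambda$.*
2. *Otherwise, $N_G^\lambda(k,\varepsilon)=\infty$ for all $\varepsilon$ below a positive constant that depends only on $\lambda$.*

The example for the second part violates one fixed independence statement. It therefore also applies when a new product grid is chosen for every test.

The first part rests on a regularity lemma. For a product probability measure $\mu$ and a discretization $q$, write $\bar g=\mathbb E_\mu[g\mid q]$. Norms are those of $L^2(\mu)$.

**Lemma 4.2.** *Let $\phi_1,\dots,\phi_n$ take values in $[0,1]$, where $\phi_i$ depends only on the coordinates in $e_i\subseteq V$. For $\eta>0$, every discretization with $k$ bins has a refinement $q$ with at most $k2^{n/\eta}$ bins such that*

$$\big\|\mathbb E_\mu[(\phi_i-\bar\phi_i)g\mid q]\big\|^2\le\eta$$

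*for every $i$ and every finite product $g$ of $[0,1]$-valued functions, each of which depends on at most one coordinate in $e_i$ and arbitrarily on the coordinates outside $e_i$.*

### 4.2 Optimality of the Rate

**Theorem 4.3.** *Let $G$ be the path on seven vertices and let $\lambda>1$. There is $c>0$ such that $N_G^\lambda(2,\varepsilon)\ge2^{c/\varepsilon}$ for all sufficiently small $\varepsilon$.*

By Lemma 2.2, this extends to every undirected graph with an induced path on seven vertices. If such a graph is diamond-free, then for fixed $k\ge2$ and $\lambda$ the worst-case defect of the best refinement with $K$ bins is $\Theta(1/\log K)$.

## 5 Related Work

We discuss work on discretization first, and then the sources of our techniques.

The bias left by stratifying a covariate was studied by Cochran [4] and by Rosenbaum and Rubin [5]. Our upper bound for block graphs iterates the stratification idea of [5]. Discretizations tailored to dependence structure are learned in [1, 2, 3]. Binning is also central to conditional independence testing [6, 8], and Zhou and Zhang [7] give approximation rates for dyadic bins under Hölder-type conditions. The impossibility results of Shah and Peters [9] and Sutherland [10] concern what samples can reveal, whereas our lower bounds hold when the distribution is known. Conditions under which a function of a Markov chain is again Markov are studied under the name lumpability [11, 12].

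The proof of Lemma 4.2 is the energy-increment argument of weak regularity, due to Frieze and Kannan [13]. Tao [17] gives an information-theoretic account of regularity. That weak hypergraph regularity suffices to count hypergraphs whose edges share at most one vertex is due to Kohayakawa et al. [14], and this is the idea behind the first part of Theorem 4.1. Eldan [18] proves related trade-offs between entropy and residual correlation. Tower and exponential lower bounds for regular partitions of graphs are due to Gowers [15] and to Conlon and Fox [16]. There the size is driven by the accuracy. In Theorem 3.1 the accuracy is constant and the height is set by the length of the chain.

Polynomial fingerprints and the discrepancy bound for inner products are standard in communication complexity [21]. Lemma 3.2 is a standard type of random construction of a sampler that is also a list-recoverable code [22]. We are not aware of earlier tower bounds for preserving conditional independence, or of the characterizations in Theorems 3.4 and 4.1.

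## 6 Conclusion

We determined which connected undirected graphical models can be discretized with a number of bins that does not depend on the distribution. Only block graphs can, and already a Markov chain may need a tower of bins. For densities bounded above and below, we characterized both the undirected graphs and the DAGs that admit such a bound, and found the optimal general dependence on $\varepsilon$.

These are worst-case statements about distributions, and the upper bounds do not say how to learn the bins from data. The characterization for DAGs without a bound on the density remains open.

## Supplementary Material

We first prove the results for arbitrary distributions, and then those for bounded densities. For a vertex $j$ of a chain, $\bar P$ denotes the law of $(Q_{j-1},Q_j,Q_{j+1})$ that keeps the two adjacent pair marginals and makes the outer variables independent given $Q_j$. The divergence of the true law from $\bar P$ is $I(Q_{j-1};Q_{j+1}\mid Q_j)$. We write $H_2$ for the binary entropy function.

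### S.1 Proofs for Arbitrary Distributions

#### S.1.1 Proof of Lemma 2.2

Extend a Markov vector on $H$ by constants. Every separation in $G$ restricts to a separation in $H$, so the extension is Markov. It also keeps any density bounds. If $C$ separates $A$ from $B$ in $H$, then $C$ together with the vertices outside $H$ separates them in $G$. Hence the defect in $G$ is at least the defect in $H$. ∎

#### S.1.2 Proof of Lemma 3.2

Note that $|\Omega_t|=n^2$. Choose the $M$ maps independently and uniformly among all $n$-to-one maps.

For the first property it suffices to consider $|A|=n/2$. The preimages of $A$ under two different maps are independent random halves of $\Omega_t$. By Hoeffding's inequality for sampling without replacement, their intersection has density above $1/4+1/M$ with probability at most $\exp(-4n^2/M^2)$. There are at most $2^nM^2$ choices of $A$ and the two maps. So, with probability tending to one, this never happens.

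In that case, for uniform $s$, the number of $\gamma$ with $c_{t,\gamma}(s)\in A$ has mean $100$ and variance at most $M/4+M=250$. It is below eight with probability at most $250/93^2<1/20$.

If the second property fails, there is a set $A$ of size $1\le l\le\sqrt n$ that is hit by $l+1$ strings. One random map sends $i$ specified distinct strings into $A$ with probability at most $(l/n)^i\le n^{-i/2}$. We take a union bound over $A$, the strings, and eight indices for each string. The failure probability is at most

$$\sum_{l\ge1}n^l\,(n^2M^8)^{l+1}\,n^{-4(l+1)}\le\sum_{l\ge1}(M^8/n)^{l+1},$$

which tends to zero. ∎

#### S.1.3 Proof of Lemma 3.3

Let $i$ be the neighbour that knows table $\tau$, with list $\Lambda_1=\Lambda_1(Q_i)$. Let $i'$ be the other neighbour, with list $\Lambda_2=\Lambda_2(Q_{i'})$ for table $t-1$. Put $\theta=2^{-t^5}$ and, for $h\in\Omega_{t-1}$,

$$\omega(h)=P(h\in\Lambda_2\mid Q_j),\qquad \Lambda=\{h:\omega(h)\ge\theta\}.$$

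Both are determined by $Q_j$. Since $\sum_h\omega(h)\le2^{(t-1)^6}$, we have

$$|\Lambda|\le\theta^{-1}\sum_h\omega(h)\le2^{(t-1)^6+t^5}\le2^{t^6}.\tag{S.1}$$

*Step 1: an unlikely event.* Call a pair $(x,y)\in\Omega_\tau$ *light* if

$$\sum_{h\notin\Lambda:\ h(x)=y}\omega(h)\le2\theta .$$

Let $E$ be the event that $h(x)=y$ for some light $(x,y)\in\Lambda_1$ and some $h\in\Lambda_2\setminus\Lambda$. This event depends only on $(Q_i,Q_j,Q_{i'})$.

Under $\bar P$, given $(Q_i,Q_j)$, each $h$ belongs to $\Lambda_2$ with probability $\omega(h)$. A union bound and (3.1) give $\bar P(E)\le2^{\tau^6}\cdot2\theta\le2^{-t^5/2}$. By data processing, $\varepsilon\ge P(E)\,t^5/2-1$. Therefore

$$P(E)\le2(\varepsilon+1)/t^5.\tag{S.2}$$

*Step 2: strings that both neighbours recognize.* For $h\in\Omega_{t-1}$, let $\alpha_2(h)$ be the probability that $h\in\Lambda_2$ when table $t-1$ of $W_{i'}$ equals $h$ and its other digits are uniform. Let $\alpha_1(h)$ be the probability that $(x,h(x))\in\Lambda_1$ when $x$ is uniform, table $\tau$ of $W_i$ equals $(x,h(x))$, and its other digits are uniform.

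For uniform $h$, both experiments produce a uniform state. Hence $\alpha_1$ and $\alpha_2$ have mean at least $9/10$. By Markov's inequality, the deterministic set

$$A=\{h:\alpha_1(h)\ge\tfrac12,\ \alpha_2(h)\ge\tfrac12\}$$

has density at least $3/5$.

*Step 3: these strings must lie in $\Lambda$.* Let $S_t$ be table $t$ of $W_j$. Let $B$ be the event that $c_{t,\gamma}(S_t)\in A\setminus\Lambda$ for some $\gamma$. It is determined by $W_j$. Fix a value of $W_j$ in $B$ and such a $\gamma$, and put $h=c_{t,\gamma}(S_t)$.

With probability $p_t^2$, the move to $i$ is Print$(t,\gamma)$ and the move to $i'$ is Copy$(t,\gamma)$. Condition on this. Since $\omega(h)<\theta$, the fingerprint $(x,h(x))$ is light unless the strings $h'\ne h$ with $h'(x)=h(x)$ have total weight above $\theta$. By Markov's inequality, (S.1) and (3.1), this has probability at most

$$2^{t-b}\,\theta^{-1}\sum_{h'}\omega(h')\le2^{t^6+t-b}\le\tfrac14 .$$

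So the fingerprint is light and lies in $\Lambda_1$ with probability at least $\alpha_1(h)-1/4\ge1/4$. Independently, $h\in\Lambda_2$ with probability at least $1/2$. When both happen, $E$ occurs. Thus $P(E)\ge P(B)\,p_t^2/8$, and (S.2) gives

$$P(B)\le1024M^2(\varepsilon+1)/t\le1/20 .$$

*Step 4: decoding.* By the first part of Lemma 3.2, $S_t$ hits $A$ with probability at least $19/20$. If it does and $B$ fails, then $S_t$ hits $\Lambda$. This has probability at least $9/10$.

By (S.1) and (3.1), $|\Lambda|\le2^{t^6}\le|\Omega_{t-1}|^{1/2}$. By the second part of Lemma 3.2, at most $2^{t^6}$ strings hit $\Lambda$. They form the required list. ∎

#### S.1.4 Proof of Theorem 3.1

We first show that the vertices $2,\dots,m-1$ know all tables up to $t_0$. For the second statement of the theorem this is immediate: take the equal-width bins that record $R,S_1,\dots,S_{t_0}$.

For the first statement, construct the chain with $\varepsilon=1$. Let $R_j$ and $z_j$ be the values of $R$ and $z$ at $W_j$. Under every move other than Bit, including its reversal, the new first digit is a fair bit independent of the current state. Hence

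$$\mathbb E[R_{j\pm1}\mid W_j]=\tfrac12+\pi(z_j-\tfrac12).$$

The two digits are independent given $W_j$, so

$$\operatorname{Cov}(R_{j-1},R_{j+1}\mid Q_j)=\pi^2\operatorname{Var}(z_j\mid Q_j).$$

Each $R_i$ is a function of $Q_i$. Pinsker's and Jensen's inequalities therefore give $\mathbb E\operatorname{Var}(z_j\mid Q_j)\le16\sqrt{\varepsilon_0}$. Rounding $\mathbb E[z_j\mid Q_j]$ recovers $z_j$ with error probability at most $64n_0^2\sqrt{\varepsilon_0}$. We choose $\varepsilon_0$ so that this is at most $1/10$. As $z_j$ determines the tables up to $t_0$, the claim follows.

Now put $T_0=t_0$ and $T_{\ell+1}=\lfloor2^{T_\ell/8}\rfloor$, so that $\tau(t)\le T_\ell$ whenever $t\le T_{\ell+1}$. Let

$$J_\ell=\{2+\ell,\dots,m-1-\ell\},\qquad L=\lfloor m/2\rfloor-2 .$$

For $\ell\le L$, the interval $J_\ell$ has at least two vertices. We show by induction that all its vertices know all tables up to $T_\ell$.

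Assume this for some $\ell<L$, and proceed by a second induction over $t=T_\ell+1,\dots,T_{\ell+1}$. Every $j\in J_{\ell+1}$ has a neighbour in $J_{\ell+1}$, which knows table $t-1$. Its other neighbour lies in $J_\ell$ and so knows table $\tau(t)$. By Lemma 3.3, $j$ knows table $t$. This completes both inductions.

Let $T=T_L$. If a vertex with $K$ bins knows table $T$, its lists cover at least $9/10$ of $\Omega_T$. Hence

$$K\ge\tfrac9{10}\,2^{2^T-T^6}\ge2^{2^{T-1}} .$$

Since $t_0\ge128$, we have $T_{\ell+1}/16\ge2^{T_\ell/16}$, and so $T\ge16\operatorname{tow}(L)$. It follows that $K\ge\operatorname{tow}(L+2)=\operatorname{tow}(\lfloor m/2\rfloor)$. ∎

#### S.1.5 Proof of Theorem 3.4

*Part 1.* For $x,y\in\{0,1\}^{n+1}$, define

$$\sigma(x,y)=(-1)^{x_0+y_0+x_1y_1+\dots+x_ny_n}.$$

Under the uniform measure $\mu$, this function has mean zero in each argument. Orthogonality of the rows of the Hadamard matrix gives $|\mathbb E_\mu[\sigma 1_{A\times B}]|\le2^{-n/2}\mu(A\times B)^{1/2}$. Summing over cells, any discretization of $x$ and $y$ with $K$ bins satisfies

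$$\|\bar\sigma\|^2\le K^22^{-n}.\tag{S.3}$$

By Lemma 2.2, we may assume that $G$ is a diamond or a cycle of length at least four. Choose vertices $a,b$ that together separate two other vertices $u,v$. Let $W_a,W_b$ be independent uniform strings. Give every other vertex the value $(W_a,W_b)$ and the coarse discretization $\sigma(W_a,W_b)$.

A separating set has at least two vertices and thus determines all variables. So $W$ is Markov. For any refinement with $K$ bins, the inequality $H_2(\frac{1+x}2)\ge1-x^2$ and (S.3) give

$$I(Q_u;Q_v\mid Q_a,Q_b)\ge H(\sigma\mid Q_a,Q_b)\ge1-K^22^{-n}.$$

For large $n$ this exceeds $\varepsilon$.

*Part 2.* We start with a screening step. Let $U$ take $a$ values, let $Z$ be arbitrary, and let $0<\eta\le1$. Put $s=\lceil2a/\eta\rceil$, and let $g(Z)$ be the vector with entries $\lceil sP(U=u\mid Z)\rceil$. It takes at most $(s+1)^a\le(4a/\eta)^a$ values. After normalization, its entries are at least $P(U=u\mid Z)\,s/(s+a)$. Therefore

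$$I(U;Z\mid g(Z))\le\log(1+a/s)\le\eta.\tag{S.4}$$

This remains true when $g$ is replaced by a finer function of $Z$.

The incidence graph of the vertices and blocks of $G$ is a tree of diameter $2D$. Its centre, or a neighbour of its centre, is a vertex $o$ of $G$ within distance $\lceil D/2\rceil$ of all vertices of $G$. Root $G$ at $o$. Each block $\beta$ has a unique top vertex, and its other vertices lie one level deeper.

We define $q$ from the deepest level upwards. At a vertex $v$, record $r_v$. For each block $\beta$ with top vertex $v$, also record the function $g$ for $U=Q_{\beta\setminus v}$, $Z=W_v$ and $\eta=\varepsilon/|V|$.

List the blocks $\beta_1,\beta_2,\dots$ by increasing depth of their top vertices $v_1,v_2,\dots$, and put $E_i=\{o\}\cup\beta_1\cup\dots\cup\beta_{i-1}$. The law

$$\tilde P=P(Q_o)\prod_iP(Q_{\beta_i\setminus v_i}\mid Q_{v_i})$$

is Markov. Since $v_i$ separates $\beta_i\setminus v_i$ from $E_i\setminus v_i$, the chain rule and (S.4) give

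$$\mathrm{KL}(P_Q\|\tilde P)=\sum_iI(Q_{\beta_i\setminus v_i};Q_{E_i}\mid Q_{v_i})\le\sum_iI(Q_{\beta_i\setminus v_i};W_{v_i}\mid Q_{v_i})\le\varepsilon .$$

By (2.1), the defect is at most $\varepsilon$.

It remains to count bins. Let $n=|V|$ and $K_0=kn/\varepsilon\ge4$. If the vertices of one level have at most $K\ge K_0$ bins, those one level higher have at most

$$k\,(4nK^n/\varepsilon)^{nK^n}\le2^{K^{n+3}}=:K'$$

bins. Writing $y=K^{2n+6}$, we have $(K')^{2n+6}\le2^y$. The initial value $K_0^{2n+6}$ is at most $\operatorname{tow}(\log^*K_0+3)$, and there are at most $\lceil D/2\rceil$ steps. This proves the bound.

*Part 3.* A shortest path between two vertices at distance $D$ is an induced path on $D+1$ vertices. Apply Theorem 3.1 and Lemma 2.2. ∎

### S.2 Proofs for Bounded Densities

#### S.2.1 Proof of Lemma 4.2

Start from the given discretization. Suppose the inequality fails for some $i$ and an indicator $g$ of a product set $\prod_{v\in e_i}A_v$. Split every bin of each $v\in e_i$ by $A_v$, and call the result $q'$. The number of bins per variable at most doubles.

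As $g$ is a function of $q'$ and $|g|\le1$,

$$\eta<\big\|\mathbb E_\mu[(\mathbb E_\mu[\phi_i\mid q']-\bar\phi_i)g\mid q]\big\|^2\le\big\|\mathbb E_\mu[\phi_i\mid q']-\bar\phi_i\big\|^2 .$$

By Pythagoras, $\sum_i\|\bar\phi_i\|^2$ increases by more than $\eta$. This sum lies in $[0,n]$, so the process stops after at most $n/\eta$ steps.

The inequality now holds for indicators of product sets. A product $\prod_{v\in e_i}g_v(w_v)$ with $0\le g_v\le1$ is an average of such indicators, so by convexity it holds for these products as well. A general $g$ as in the lemma has this form once the coordinates outside $e_i$ are fixed. Conditioning additionally on those coordinates and applying Jensen's inequality completes the proof. ∎

#### S.2.2 Proof of Theorem 4.1

*Part 1.* Let $f$ be the density with respect to $\mu$, so that $Q$ has density $\bar f$. Constants depend only on $G$ and $\lambda$. For a probability density $p$ and a bounded function $g\ge c>0$,

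$$\mathrm{KL}\Big(p\,\Big\|\,\frac g{\int g}\Big)\le\log e\int\Big(p\ln\frac pg-p+g\Big)\le\frac{\log e}{c}\,\|p-g\|^2.\tag{S.5}$$

Both steps follow from $\ln x\le x-1$.

*Undirected graphs.* We need the Hammersley–Clifford factorization with bounded factors. Let $\mathbb E_v$ integrate out coordinate $v$. For non-adjacent $u,v$, the Markov property gives $f\cdot\mathbb E_u\mathbb E_vf=\mathbb E_uf\cdot\mathbb E_vf$ almost everywhere. Hence $(1-\mathbb E_u)(1-\mathbb E_v)\log f=0$. In the expansion

$$\log f=\sum_{A\subseteq V}\ \prod_{v\in A}(1-\mathbb E_v)\prod_{v\notin A}\mathbb E_v\,\log f,$$

only cliques $A$ contribute, and each term is bounded by $2^{|V|}\log\lambda$. Thus $f=C_0\prod_e\phi_e$, where $e$ runs over the maximal cliques and $c_0\le\phi_e\le1$ for constants $C_0,c_0>0$.

Two maximal cliques share at most one vertex. Otherwise, two common vertices and two non-adjacent vertices of their union would induce a diamond. We apply Lemma 4.2 to the $\phi_e$ and replace them by their averages one at a time. At each step the remaining factors form an admissible $g$. This gives

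$$\Big\|\bar f-C_0\prod_e\bar\phi_e\Big\|=O(\sqrt\eta).$$

The normalized product is a Markov law. By (S.5) and (2.1), the defect is $O(\eta)$.

*DAGs.* Order the vertices topologically. Then $f=\prod_vf_v$, where $f_v$ is the conditional density of $W_v$ given its parents $\mathrm{pa}(v)$. It is a ratio of marginal densities, so it lies in $[\lambda^{-2},\lambda^2]$.

For each $v$, write $\prod_{u\le v}f_u=\phi_vg_v$, where $\phi_v$ collects the factors with $F_u\subseteq F_v$. For $u<v$ we have $v\notin F_u$, so $F_v\not\subseteq F_u$. By the hypothesis on $G$, every factor of $g_v$ therefore depends on at most one coordinate in $F_v$.

Apply Lemma 4.2 to the rescaled $\phi_v$. The density of $Q_{\le v}$ is then within $O(\sqrt\eta)$ of $\bar\phi_v\bar g_v$. The first factor depends only on $Q_{F_v}$ and the second only on $Q_{<v}$. So the normalized product makes $Q_v$ independent of $Q_{<v}$ given $Q_{\mathrm{pa}(v)}$. By (S.5) and (2.1),

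$$\mathrm{KL}\Big(P_Q\,\Big\|\,\prod_vP(Q_v\mid Q_{\mathrm{pa}(v)})\Big)=\sum_vI(Q_v;Q_{<v}\mid Q_{\mathrm{pa}(v)})=O(\eta).$$

The defect is again $O(\eta)$. In both cases, taking $\eta$ to be a small multiple of $\varepsilon$ proves Part 1.

*Part 2.* Let $G$ be a DAG without simple overlaps. Then there are vertices $u<v$, distinct $a,b\in F_u\cap F_v$, and $c\in F_u\setminus F_v$. Let $W_a,W_b$ take values in $\{0,1\}^{n+1}$. Let all other variables take values in $\{\pm1\}$, and let the coarse discretization retain these signs.

With $\sigma=\sigma(w_a,w_b)$ as in S.1.5 and $\mu$ uniform, define

$$\chi=\prod_{x\in\{c,u\}\setminus\{a,b\}}w_x,\qquad f=(1+\rho\sigma\chi)(1+\rho\sigma w_v).$$

Here $\rho\in(0,1)$ is small enough that $1/\lambda\le f\le\lambda$. The first factor depends only on $F_u$ and has mean one over $w_u$. When $u\in\{a,b\}$, this uses that $\sigma$ has mean zero in each argument. The second factor depends only on $F_v$ and has mean one over $w_v$. Hence $W$ is Markov.

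Any refinement with $K$ bins has density

$$\bar f=1+\rho\bar\sigma\chi+w_v(\rho^2\chi+\rho\bar\sigma).$$

Given $Q_{<v}$, the sign $W_v$ has mean $(\rho^2\chi+\rho\bar\sigma)/(1+\rho\bar\sigma\chi)$. Given only $Q_{\mathrm{pa}(v)}$, it has mean $\rho\bar\sigma$, because averaging over $w_c$ removes the terms containing $\chi$. By (S.3), as $n\to\infty$,

$$I(Q_v;Q_{<v}\mid Q_{\mathrm{pa}(v)})\longrightarrow1-H_2\Big(\frac{1+\rho^2}2\Big)>0,$$

uniformly over refinements with $K$ bins. So no $K$ suffices for $\varepsilon$ below this limit.

For an undirected diamond, let $c=u$ and $v$ be its non-adjacent vertices and $a,b$ the other two. The same density factorizes over the two triangles, and the same calculation applies to $I(Q_v;Q_c\mid Q_a,Q_b)$. Lemma 2.2 covers all graphs with an induced diamond. ∎

#### S.2.3 Proof of Theorem 4.3

Let $n$ be a power of two and $d=1+\log n$. A state is $y=(y_0,y_1,y_2,y_3)$ with

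$$y_0\in\{\pm1\},\quad y_1\in\{1,\dots,d\}\times\{\pm1\},\quad y_2\in\{\pm1\}^d,\quad y_3\in\{\pm1\}^n .$$

Since $2^d=2n$, we also read $y_2$ as an element of $\{1,\dots,n\}\times\{\pm1\}$. Let $z$ map the values of $y_1$ bijectively to $2d$ equally spaced points from $-1$ to $1$. Define

$$\psi_1(y_0,y_1)=y_0z(y_1),\qquad\psi_i((l,s),y_i)=s\,y_i(l)\quad(i=2,3).$$

Each $\psi_i$ has mean zero in each argument under the uniform law. Consider the stationary chain with the symmetric transition density

$$1+\rho\sum_{i=1}^3\big[\psi_i(y'_{i-1},y_i)+\psi_i(y_{i-1},y'_i)\big].$$

For small $\rho=\rho(\lambda)$, this is at most $2$ and the joint density of seven states lies in $[1/\lambda,\lambda]$. The coarse discretization retains $y_0$. Let $q$ be a refinement with defect at most $\varepsilon$. Constants below depend only on $\rho$.

Fix an interior vertex $j$, with state $(Y_0,\dots,Y_3)$, and $i\in\{1,2,3\}$. Let $a$ be the number of values of component $i-1$. Suppose both neighbours can guess their component $i-1$ from their bins with error probability at most $\delta$. If $i\ge2$, suppose also that $Q_j$ determines $Y_{i-2}$ with error probability at most $\delta$. We claim that

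$$\frac1a\sum_x\mathbb E\operatorname{Var}\big(\psi_i(x,Y_i)\mid Q_j\big)=O\big(\delta+\sqrt{a\varepsilon}\big),\tag{S.6}$$

where $x$ runs over the values of component $i-1$.

Replace by a blank every value that a neighbour guesses with probability above $2/a$. Such a guess is wrong at least half of the time, so the error probability at most doubles. Given the state at $j$, let $u_x$ be the probability that a neighbour's component $i-1$ equals $x$. Let $u_x^-$ and $u_x^+$ be the corresponding probabilities that the left and right guesses equal $x$. All three are at most $4/a$, and $\mathbb E\sum_x|u^\pm_x-u_x|\le4\delta$.

Let $E$ be the event that the two guesses agree and are not blank. Then $P(E)$ and $\bar P(E)$ are at most $4/a$, and

$$P(E)-\bar P(E)=\sum_x\mathbb E\operatorname{Cov}(u_x^-,u_x^+\mid Q_j)=\sum_x\mathbb E\operatorname{Var}(u_x\mid Q_j)+O(\delta/a).$$

Divergence dominates squared Hellinger distance, so $|P(E)^{1/2}-\bar P(E)^{1/2}|\le\sqrt\varepsilon$. Hence $|P(E)-\bar P(E)|\le4\sqrt{\varepsilon/a}$, and

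$$\frac1a\sum_x\mathbb E\operatorname{Var}(au_x\mid Q_j)=O\big(\delta+\sqrt{a\varepsilon}\big).$$

Finally, $au_x=1+\rho\psi_i(x,Y_i)+\rho\psi_{i-1}(Y_{i-2},x)$. The last term is absent for $i=1$, and otherwise has expected conditional variance at most $4\delta$. This proves (S.6).

We apply (S.6) three times. We use that a sign can be guessed with error probability at most its expected conditional variance.

1. Take $i=1$, $a=2$ and $\delta=0$. By rounding the conditional mean of $z(Y_1)$, vertices $2,\dots,6$ can guess component $1$ with error probability $O(d^2\sqrt\varepsilon)$.
2. Take $i=2$ and $a=2d$. By a union bound over $d$ signs, vertices $3,4,5$ can guess component $2$ with error probability $O(d^3\sqrt\varepsilon)$.
3. Take $i=3$ and $a=2n$. Vertex $4$ can guess the $n$ signs of component $3$ with average error probability $O(d^3\sqrt\varepsilon+\sqrt{n\varepsilon})$.

Let $n$ be the largest power of two below $c'/\varepsilon$, for a small constant $c'$. For small $\varepsilon$, the last error probability is at most $1/10$. The $n$ signs are independent and fair, so Fano's inequality gives

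$$H(Q_4)\ge n\big(1-H_2(\tfrac1{10})\big)\ge n/2 .$$

Thus vertex $4$ has at least $2^{n/2}\ge2^{c'/(4\varepsilon)}$ bins. ∎
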